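# The planted directed polymer on a tree: the phase diagram from convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the inference transition found by Kim and Lamacraft for the planted directed polymer on a Cayley tree. The overlap between the inferred and true paths tends to one above an explicit signal strength and to zero below it. The proof allows any mismatch between student and teacher, as well as non-Gaussian noise. It uses a first moment, convexity and the law of large numbers. The free energy of the unplanted polymer, which earlier derivations take as an input, comes out as a special case.

## I. Introduction

A Bayesian posterior is a Gibbs measure whose disorder is the data, so thresholds for inference can be located by computing free energies [1]. Kim and Lamacraft [2] applied this idea to a walker observed through noisy images, where the posterior is a directed polymer in a potential with the true path planted in it. In one dimension they give numerical and heuristic evidence that there is no transition. Their exact result, which is our subject, concerns the Cayley tree: the overlap with the true path jumps from zero to one across an explicit phase boundary.

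Ref. [2] derives the boundary in two ways, from the generalised random energy model [3] and from travelling waves. Both rest on the Derrida–Spohn free energy of the unplanted polymer [4]. So does the rigorous treatment of an equivalent pinning model by Madras and Yıldırım [5]. The difficult part of that formula is the lower bound, which is usually obtained by showing that a martingale has a nonzero limit [6–8].

Here we obtain the lower bound from the inference problem itself. When the student's model is correct, the partition function is proportional to a likelihood ratio, and nonnegativity of relative entropy bounds the free energy from below. For weak signals this bound equals the first-moment upper bound. The free energy is convex in inverse temperature and pinning strength jointly, and a convex function that touches a smooth upper bound lies everywhere above the tangent plane at the point of contact. These planes determine the whole phase diagram.

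Section II defines the model and states the theorem. Section III A proves it for noise with all positive exponential moments, which includes the Gaussian case, and Sec. III B removes this restriction. Section III C discusses the phase boundary and fluctuations. We compare with earlier work in Sec. IV.

## II. Statement of the problem

Take a rooted tree of depth $t$ with branching number $k\ge2$. We identify a path $r$ from the root to a leaf with its $t$ non-root vertices. The teacher chooses a path $r^*$ uniformly at random and reveals, at each non-root vertex $v$, the pixel

$$
\phi_v=\psi_v+\epsilon\,\mathbf 1\{v\in r^*\}.
$$

Here $\epsilon=\epsilon_{\rm T}$ is the signal strength, and the $\psi_v$ are independent with common law $\rho$. The main example is $\rho=\mathcal N(0,\sigma_{\rm T}^2)$. We assume only that $\mathbb E|\psi|<\infty$ and that $\mathbb Ee^{\theta\psi}<\infty$ for some $\theta>0$.

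The student assumes a signal $\epsilon_{\rm S}>0$ in Gaussian noise of variance $\sigma_{\rm S}^2$. With $\beta=\epsilon_{\rm S}/\sigma_{\rm S}^2$, the student's posterior is

$$
p_{\rm S}(r|\Phi)=\frac{e^{\beta\Phi(r)}}{Z_t(\beta)},\qquad
\Phi(r)=\sum_{v\in r}\phi_v,\qquad
Z_t(\beta)=\sum_r e^{\beta\Phi(r)}. \tag{1}
$$

Adding a constant to every pixel leaves the posterior unchanged, so we take $\mathbb E\psi=0$. By symmetry we may fix $r^*$. Writing $n(r)=|r\cap r^*|$, the quenched free energy and the average overlap are

$$
f_t(\epsilon)=\frac1t\,\mathbb E\ln Z_t(\beta),\qquad
\overline Y_t=\frac1t\,\mathbb E\sum_r n(r)\,p_{\rm S}(r|\Phi).
$$

Finally, put

$$
L(\theta)=\ln\!\big(k\,\mathbb Ee^{\theta\psi}\big),\qquad
c_\beta=\inf_{0<\theta\le\beta}\frac{L(\theta)}{\theta}. \tag{2}
$$

The number $c_\beta$ is the front speed of Ref. [2]: it follows $L(\beta)/\beta$ down to its minimum and is constant afterwards. (That reference writes $e^{-\theta\psi}$, which gives the same value for symmetric noise. The sign in Eq. (2) is the one that matches Eq. (1) in general.)

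**Theorem.** *For every $\beta>0$ and every real $\epsilon$,*

$$
\lim_{t\to\infty}f_t(\epsilon)=\beta\max(\epsilon,c_\beta),\qquad
\lim_{t\to\infty}\overline Y_t=
\begin{cases}0&\text{if }\epsilon<c_\beta,\\[2pt] 1&\text{if }\epsilon>c_\beta.\end{cases} \tag{3}
$$

### A. Relation to a pinned polymer

It is convenient to replace the pixels on $r^*$ by a constant reward $h$ per step. Let $U(r)=\sum_{v\in r\setminus r^*}\psi_v$ and define

$$
\hat Z_t(\beta,h)=\sum_r e^{\beta U(r)+h\,n(r)},\qquad
F_t(\beta,h)=\frac1t\,\mathbb E\ln\hat Z_t(\beta,h).
$$

The exponents are linear in $(\beta,h)$, so $F_t$ is jointly convex by Hölder's inequality.

Suppose that the pixels on $r^*$ are independent with *any* common integrable law, of mean $a$, while the other pixels are the $\psi_v$. Let $S_j$ be the sum of $\phi_v-a$ over the first $j$ vertices of $r^*$. Since $r\cap r^*$ is an initial segment of $r^*$,

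$$
\Phi(r)=U(r)+a\,n(r)+S_{n(r)}. \tag{4}
$$

Hence $|\ln Z_t(\beta)-\ln\hat Z_t(\beta,\beta a)|\le\beta D_t$, where $D_t=\max_{0\le j\le t}|S_j|$. By the strong law of large numbers, $D_t/t\to0$ almost surely. The convergence also holds in mean, because $D_t/t$ is bounded by the uniformly integrable averages $t^{-1}\sum_{v\in r^*}|\phi_v-a|$. Therefore

$$
\frac1t\,\mathbb E\ln Z_t(\beta)=F_t(\beta,\beta a)+o(1). \tag{5}
$$

Throughout, $o(1)$ refers to $t\to\infty$ with all other parameters fixed. We will apply Eq. (5) to the actual teacher and to an auxiliary one.

## III. Solution on the tree

### A. Convexity approach

We will show that, for all $\beta>0$ and all real $h$,

$$
\lim_{t\to\infty}F_t(\beta,h)=\max(h,\beta c_\beta). \tag{6}
$$

In this subsection we assume that $L$ is finite on $[0,\infty)$. It is then continuously differentiable there, by dominated convergence.

*Step 1: the upper bound.* At most $k^{t-j}$ paths have $n(r)=j$, and for each of them $U(r)$ is a sum of $t-j$ noise variables. Thus, for $\theta>0$,

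$$
\mathbb E\hat Z_t(\theta,h)\le\sum_{j=0}^t e^{jh+(t-j)L(\theta)}\le(t+1)\,e^{t\max(h,L(\theta))}. \tag{7}
$$

For $0<\theta\le\beta$ we also have

$$
\hat Z_t(\beta,h)\le\hat Z_t(\theta,\theta h/\beta)^{\beta/\theta}, \tag{8}
$$

because $\sum_i x_i^p\le(\sum_i x_i)^p$ for $x_i\ge0$ and $p\ge1$. Taking logarithms and applying Jensen's inequality gives

$$
F_t(\beta,h)\le\max\!\big(h,\ \beta L(\theta)/\theta\big)+o(1). \tag{9}
$$

Optimising over $\theta$ proves the upper bound in Eq. (6). The term $r=r^*$ alone gives $F_t\ge h$. It remains to prove that $\liminf F_t\ge\beta c_\beta$.

*Step 2: the Bayes optimal line.* Fix $\theta>0$. Let $P$ be the law of pure noise on the tree. Let $Q_r$ be the law in which the pixels on $r$ are drawn instead from the tilted distribution $e^{\theta\psi}\rho(d\psi)/\mathbb Ee^{\theta\psi}$, whose mean is $L'(\theta)$. The mixture $Q=k^{-t}\sum_rQ_r$ has likelihood ratio

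$$
W=\frac{dQ}{dP}=e^{-tL(\theta)}Z_t(\theta).
$$

Since $x\ln x\ge x-1$ and $\mathbb E_PW=1$,

$$
\mathbb E_Q\ln Z_t(\theta)-tL(\theta)=\mathbb E_P[W\ln W]\ge0.
$$

By symmetry, $\mathbb E_{Q_r}\ln Z_t(\theta)$ is the same for every $r$, so we may replace $Q$ by $Q_{r^*}$ on the left. Equation (5) with $a=L'(\theta)$ now gives

$$
F_t\big(\theta,\theta L'(\theta)\big)\ge L(\theta)-o(1). \tag{10}
$$

*Step 3: the tangent plane.* Suppose that $\theta>0$ satisfies

$$
\theta L'(\theta)<L(\theta), \tag{11}
$$

and write $g=\theta L'(\theta)$. Draw the segment from $(\beta,h)$ to $(\theta,g)$ and extend it slightly, to the point

$$
(\theta_\delta,g_\delta)=(\theta,g)-\delta\,(\beta-\theta,\ h-g).
$$

For small $\delta>0$ we still have $\theta_\delta>0$ and $g_\delta<L(\theta_\delta)$. Equation (9), with both inverse temperatures equal to $\theta_\delta$, then gives $F_t(\theta_\delta,g_\delta)\le L(\theta_\delta)+o(1)$. By convexity along the segment and Eq. (10),

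$$
\begin{aligned}
\delta\,F_t(\beta,h)&\ge(1+\delta)F_t(\theta,g)-F_t(\theta_\delta,g_\delta)\\
&\ge(1+\delta)L(\theta)-L(\theta_\delta)-o(1).
\end{aligned}
$$

Divide by $\delta$, let $t\to\infty$, and then let $\delta\downarrow0$. The result is

$$
\liminf_{t\to\infty}F_t(\beta,h)\ge L(\theta)+(\beta-\theta)L'(\theta). \tag{12}
$$

The continuous function $L(\theta)-\theta L'(\theta)$ equals $\ln k>0$ at $\theta=0$. Let $b$ be its first zero in $(0,\beta]$, or let $b=\beta$ if there is none. Every $\theta\in(0,b)$ satisfies Eq. (11), so we may let $\theta\uparrow b$ in Eq. (12). Either $b=\beta$ or $L'(b)=L(b)/b$, and in both cases we obtain

$$
\liminf_{t\to\infty}F_t(\beta,h)\ge\beta\,\frac{L(b)}{b}\ge\beta c_\beta. \tag{13}
$$

This proves Eq. (6).

*Step 4: the overlap.* Equations (5) and (6), with $a=\epsilon$, give $f_t(\epsilon)\to\beta\max(\epsilon,c_\beta)$ for every $\epsilon$. Like $F_t$, the function $f_t$ is convex. Moreover $f_t'(\epsilon)=\beta\overline Y_t$, where differentiation under the expectation is allowed because $0\le n(r)\le t$. We compare this derivative with the slope of the chord to $c_\beta$:

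$$
\begin{aligned}
\epsilon<c_\beta:&\qquad 0\le\beta\overline Y_t\le\frac{f_t(c_\beta)-f_t(\epsilon)}{c_\beta-\epsilon}\longrightarrow0,\\[4pt]
\epsilon>c_\beta:&\qquad \beta\ge\beta\overline Y_t\ge\frac{f_t(\epsilon)-f_t(c_\beta)}{\epsilon-c_\beta}\longrightarrow\beta.
\end{aligned}
$$

This proves the theorem when $L$ is finite on $[0,\infty)$, and in particular for the Gaussian and top-hat noise of Ref. [2]. ∎

### B. General noise distribution

Now allow $L(\theta)=\infty$ for large $\theta$. Step 1 holds for every $\theta$ at which $L$ is finite, and Step 4 is unchanged. We therefore need only show that the finite number $\ell=\beta^{-1}\liminf_tF_t(\beta,h)$ is at least $c_\beta$.

Replace $\psi$ by $\min(\psi,M)$, and let $L_M$ be the corresponding function in Eq. (2). It is finite on $[0,\infty)$. The replacement can only decrease $F_t$, and Steps 1–3 did not use $\mathbb E\psi=0$. By Eq. (13) for the truncated noise, the set

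$$
K_M=\{\theta\in[0,\beta]:L_M(\theta)\le\ell\theta\}
$$

is nonempty. These sets are compact and decrease with $M$, so they share a point $\theta$. This point is nonzero because $L_M(0)=\ln k>0$. Monotone convergence gives $L(\theta)\le\ell\theta$, and so $c_\beta\le\ell$. The theorem is now proved in full. ∎

### C. Phase diagram and fluctuations

For Gaussian noise, $L(\theta)=\ln k+\theta^2\sigma_{\rm T}^2/2$, and $L(\theta)/\theta$ is smallest at $\beta_c=\sqrt{2\ln k}/\sigma_{\rm T}$. In terms of $x=\epsilon_{\rm S}\sigma_{\rm T}/\sigma_{\rm S}^2$, the boundary $\epsilon=c_\beta$ reads

$$
\frac{\epsilon_{\rm T}}{\sigma_{\rm T}}=
\begin{cases}
\dfrac{\ln k}{x}+\dfrac x2&\text{if }x\le\sqrt{2\ln k},\\[8pt]
\sqrt{2\ln k}&\text{if }x>\sqrt{2\ln k}.
\end{cases} \tag{14}
$$

This is the phase boundary of Ref. [2]. For any centred noise, Jensen's inequality gives $c_\beta\ge(\ln k)/\beta>0$. Setting $\epsilon=0$ in Eq. (3) therefore recovers the Derrida–Spohn free energy $\beta c_\beta$.

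We add two observations that are not needed for the theorem. Both use the following consequence of Eqs. (7) and (8), valid for $0<\theta\le\beta$ with $L(\theta)<\infty$:

$$
\hat Z_t(\beta,\beta\epsilon)\le X_t^{\beta/\theta}\,e^{t\beta\max(\epsilon,\,L(\theta)/\theta)},
\qquad X_t\ge0,\quad\mathbb EX_t\le t+1. \tag{15}
$$

*The inequality $\epsilon<c_\beta$ must be strict.* The travelling wave discussion in Ref. [2] includes $\epsilon=c_\beta$ in the phase of zero overlap, but the overlap does not vanish there. Take Gaussian noise with $\sigma_{\rm T}>0$, and put $\epsilon=c_\beta$ and $\theta=\min(\beta,\beta_c)$. By Eqs. (4) and (15) and the bound $Z_t(\beta)\ge e^{\beta\Phi(r^*)}$,

$$
p_{\rm S}\big(n(r)\le t/2\,\big|\,\Phi\big)\le X_t^{\beta/\theta}\exp\!\Big[-\beta\Big(S_t-\max_{j\le t/2}S_j\Big)\Big].
$$

By Kolmogorov's inequality, $\max_{j\le t/2}|S_j|\le\sigma_{\rm T}\sqrt t$ with probability at least $1/2$. Independently, $S_t-S_{\lfloor t/2\rfloor}\ge3\sigma_{\rm T}\sqrt t$ with probability bounded away from zero. Also $X_t\le t^2$ with probability tending to one. When all three events occur, the right-hand side is at most $t^{2\beta/\theta}e^{-\beta\sigma_{\rm T}\sqrt t}$, which tends to zero. Hence $\liminf\overline Y_t>0$.

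*The free energy is self-averaging.* The travelling wave argument assumes that the fluctuations of $\ln Z_t$ are sublinear. Here this is a consequence. Equations (4) and (15) give

$$
\ln Z_t(\beta)\le t\beta\max\!\big(\epsilon,L(\theta)/\theta\big)+\beta D_t+\frac\beta\theta\ln(1+X_t).
$$

The last two terms are nonnegative and have mean $o(t)$. Optimising over $\theta$, the positive part of $t^{-1}\ln Z_t-\beta\max(\epsilon,c_\beta)$ tends to zero in mean. By Eq. (3) the mean of this difference also tends to zero, so the difference tends to zero in $L^1$.

## IV. Conclusion

We have 1) proved the transition of Ref. [2] throughout both phases and for general noise, 2) obtained the unplanted free energy from the same argument, and 3) shown that for Gaussian noise the boundary does not belong to the phase of zero overlap.

The closest rigorous work is that of Madras and Yıldırım [5], whose polymer with a defect branch is the model of Sec. II. Their Theorem 1.2 gives the free energy in Eq. (3), as an almost sure limit, for noise with all exponential moments. The overlap can be deduced from it by the standard convexity argument of Step 4. Their Remark 2.3 notes that the defect matters only through its mean, which is the content of our Eq. (5). Their proof imports the unplanted free energy from Buffet, Patrick and Pulé [6], together with a concentration inequality for $\ln Z_t$. We need neither input.

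Ref. [6] treats high temperatures by martingale methods, in the tradition of Kahane and Peyrière [7] and Biggins [8]. It reaches low temperatures by convexity and monotonicity in $\beta$. Equation (8) and the use of a tangent at $\beta_c$ are taken from that approach. The tilted path of Step 2 is the spine of Lyons, Pemantle and Peres [9], with which Lyons [10] gave a short proof of Biggins' theorem. That route to the free energy still passes to the infinite tree, proves that the martingale limit is nondegenerate, and applies a zero–one law before turning to convexity. In our proof these three steps are replaced by the inequality $\mathbb E[W\ln W]\ge0$ at finite depth. What makes this possible is using convexity in $\beta$ and $h$ together, so that a bound on the Bayes optimal line transfers to every other point. We are not aware of an earlier use of this step for polymers on trees.

In statistics, Arias-Castro, Candès, Helgason and Zeitouni [11] found the threshold $\sqrt{2\ln2}$ for detecting a path in a binary tree with Gaussian noise. Berger and Peres [12] studied detection on general trees, and Lev, Peled and Peres [13] also treated recovery. These works concern optimal procedures, whereas Eq. (14) also describes a mismatched student. Niles-Weed and Zadik [14] used convexity of the relative entropy to establish all-or-nothing transitions in Bayes optimal problems. The link between planting and the annealed free energy is familiar from quiet planting [1]. There it is usually run in the opposite direction, starting from the equality of the quenched and annealed free energies.

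Steps 2 and 3 use little of the geometry, and may apply to other planted models in which a first-moment bound is sharp. They do not settle the lattice problems raised in Ref. [2]. A lattice path can leave the true path and return to it, so Eqs. (4) and (7) no longer hold.
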